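\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rs}{\mathbb R}
\newcommand{\Es}{\mathbb E}
\newcommand{\Dc}{\mathcal D}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{Robust Filtering with a Low-Dimensional State:\\ the Exact Minimax Value over Nonlinear Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust state estimation for a possibly degenerate Gauss-Markov model when the filter stores only $q$ real numbers. The actual model lies in a Kullback-Leibler ambiguity set and need not be Gaussian. The filter is any recursion whose maps are locally Lipschitz with polynomially growing constants, for instance a recurrent ReLU network of any size. We prove that, at a prescribed time, the restriction on the order amounts exactly to one eigenvalue inequality on the Lagrange multipliers of the unrestricted game. For a single relative entropy constraint the minimax value is then explicit: a low order costs nothing up to a critical tolerance, possibly zero or infinite, and beyond it the value grows linearly with slope twice the $(q+1)$-th eigenvalue of the state covariance. We also find the value when the filter must be accurate at all times, assuming a single constraint, uncorrelated process and measurement noises, and an error normalized by a Kalman covariance of constant rank. This value is determined by the $(q+1)$-th canonical correlation between the state and the past data. For stabilizable and detectable models in steady state, it is approached by time-invariant filters whenever it is finite. Finally, we solve the static game with a rank-constrained linear estimator, raised by Yi and Zorzi, and determine when it has a saddle point.
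\end{abstract}

\begin{IEEEkeywords}
Robust Kalman filtering, minimax problem, reduced-order filter, nonlinear filter, Borsuk-Ulam theorem.
\end{IEEEkeywords}

\section{Introduction}
The Kalman filter is optimal only for the model used to design it. A well established remedy is to let nature choose the actual model in a Kullback-Leibler (KL) ball about the nominal one, and to design the estimator against the worst choice \cite{LN04,HS,LN13}. If the nominal model is Gaussian, the static game has a saddle point formed by a Gaussian density and a linear estimator, even when the ball contains non-Gaussian densities \cite{LN04,FDP}. Yi and Zorzi \cite{YZ} extended this theory to degenerate densities, with very large models in mind.

For such models one would like an estimator much smaller than the model. In \cite[Remark 2]{YZ} it is proposed to constrain the rank of the static estimator, which then becomes a linear network with a narrow hidden layer as in \cite{BH}. It is observed there that convexity is lost and that the saddle point argument no longer applies. The dynamic counterpart is a filter whose state has dimension $q<n$. Already for linear filters this is a classical nonconvex problem: the optimal projection equations give necessary conditions \cite{BeHy}, and worst case formulations lead to matrix inequalities coupled by a rank constraint \cite{GW}. Low-rank Kalman filters such as \cite{SHNT,NT} address a different restriction, namely on the rank of the propagated covariance.

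For nonlinear estimators two opposite facts are known. In the average case, dimension is hardly a restriction: one real number can label the cells of a fine quantizer \cite{Sh}, and continuous autoencoders can confine topological obstructions to a set of small measure \cite{KS}. In the worst case over an ellipsoid, the Borsuk-Ulam theorem shows that continuous encoders do no better than linear ones \cite{DHM}. KL ambiguity lies between these two settings. To our knowledge, its minimax value under a dimension constraint was unknown even in the static case.

The contribution of this paper is to find this value. Let $K$ and $P$ be the nominal prior and posterior covariances of the state, and let $c$ be the radius of the ball. We prove that the minimax mean square error over the estimators of order $q\ge1$, with maps that are locally Lipschitz with polynomially growing constants, is
\begin{equation}\label{main}
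\inf_{\lambda>\max\{\sigma_1(P),\,\sigma_{q+1}(K)\}}\ \{2c\lambda-\lambda\ln\det(I-P/\lambda)\}.
\end{equation}
Deleting $\sigma_{q+1}(K)$ gives the value of the unrestricted game. Thus the order does not change the dual objective, but only the admissible multipliers. The same principle holds, at a prescribed time, when each increment of the model has its own tolerance. We then ask for one filter that is accurate at all times. For a single KL constraint and uncorrelated noises we obtain upper and lower bounds, which coincide in particular when the error is normalized by a Kalman covariance of constant rank. We also answer the question of \cite[Remark 2]{YZ} in its original linear form.

Our lower bound transfers the argument of \cite{DHM} to relative entropy. For the upper bound we let a linear filter control the large errors, and we write a quantized record of the data in the low-order digits of its state. The linear filter is built in the spirit of Hankel norm approximation \cite{AAK,DV}, and the time-invariant record uses a Cantor set encoding as in \cite{SS}. The resulting nonlinear filters have very large Lipschitz constants. They identify the limit of performance and are not proposed as algorithms.

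The paper is organized as follows. Section \ref{s2} solves the static problem. Section \ref{s3} applies it to filtering at a prescribed time. Section \ref{s4} constructs one filter for all times, and Section \ref{s5} treats constant parameters. An example is given in Section \ref{s6}, and Section \ref{s7} concludes.

{\em Notation:} For a matrix $K$ with real eigenvalues, $\sigma_i(K)$ is the $i$-th largest one, and $\sigma_i(K)=0$ if $i$ exceeds the size of $K$. The image and the pseudo inverse are $\im K$ and $K^+$, and $\|x\|_K^2=x^\top Kx$. The KL divergence is $\Dc(\tilde f,f)$. Expectations under the nominal and the actual density are $\Es$ and $\tilde\Es$. A map $\phi$ is {\em regular} if $\|\phi(a)-\phi(b)\|\le L(1+\|a\|+\|b\|)^k\|a-b\|$ for some $L,k\ge0$ and all $a,b$. A {\em network} is a finite composition of affine maps and the componentwise map $\max\{\cdot,0\}$. Networks are regular, and both classes are closed under composition. Throughout, $q\geq1$.

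\section{Low-dimensional robust static estimation}\label{s2}
Let $w$ be a standard Gaussian vector with density $f$, and let
$$x=\Gamma_xw\in\Rs^n,\qquad y=\Gamma_yw\in\Rs^p,\qquad K_y=\Gamma_y\Gamma_y^\top>0.$$
Every zero mean Gaussian pair with $K_y>0$, degenerate or not, has this form. When $[\,\Gamma_x^\top\;\Gamma_y^\top\,]^\top$ has full column rank, perturbing the density of $w$ is the same as perturbing the density of $(x,y)$ on its nominal support, as in \cite{YZ}. We write $K_x$ and $K_{xy}$ for the nominal covariances, and $P=K_x-K_{xy}K_y^{-1}K_{yx}$.

With a view to filtering, we split $w=(w_0,\ldots,w_m)$ into blocks and define
$$\Dc_s(\tilde f)=\tilde\Es\ln\frac{\tilde f(w_s|w_0,\ldots,w_{s-1})}{f(w_s)},\qquad \mathcal B=\{\tilde f:\ \Dc_s(\tilde f)\le c_s,\ s=0,\ldots,m\},$$
where $c=(c_0,\ldots,c_m)$ has positive entries. For $m=0$, $\mathcal B$ is the KL ball of radius $c$. The risk of an estimator $g$ is
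$$R(g,c)=\sup_{\tilde f\in\mathcal B}\tilde\Es\|x-g(y)\|^2.$$
For a measurable $\ell(w)\ge0$ and $\lambda\in(0,\infty)^{m+1}$, set $\ell_{m+1}=\ell$ and
$$\ell_s=2\lambda_s\ln\int\exp\Big(\frac{\ell_{s+1}}{2\lambda_s}\Big)f(w_s)\,dw_s,\qquad \Psi_\lambda(\ell):=\ell_0\in[0,\infty].$$
The following lemma collects standard facts.

\begin{lemma}\label{dual}
(i) $\Psi_\lambda(\ell)=\sup\{\tilde\Es\ell-2\sum_s\lambda_s\Dc_s(\tilde f)\}$, over all $\tilde f$ with finite $\Dc_s(\tilde f)$.

(ii) $\sup_{\tilde f\in\mathcal B}\tilde\Es\ell=\inf_\lambda\{2\lambda^\top c+\Psi_\lambda(\ell)\}$.

(iii) If $\Psi_\lambda(\ell)$ and $\Psi_\lambda(\ell')$ are finite, so is $\Psi_\lambda(\max\{\ell,\ell'\})$. If $\ell^{(k)}\to\ell$ almost everywhere, $0\le\ell^{(k)}\le\ell'$ and $\Psi_\lambda(\ell')<\infty$, then $\Psi_\lambda(\ell^{(k)})\to\Psi_\lambda(\ell)$.
\end{lemma}
\begin{IEEEproof}
If $\tilde f^0$ is proportional to $e^uf$, then
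\begin{equation}\label{gibbs}
\tilde\Es u-\Dc(\tilde f,f)=\ln\Es e^u-\Dc(\tilde f,\tilde f^0).
\end{equation}
Applying this identity to the blocks in reverse order gives (i) for bounded $\ell$. The general case follows by monotone convergence.

The inequality $\le$ in (ii) follows from (i). Call the left hand side $\varphi(c)$ and assume it is finite. Each $\Dc_s$ is the divergence between two densities that depend linearly on $\tilde f$, so it is convex. Hence $\varphi$ is concave, nonnegative and nondecreasing on the closed orthant, and therefore finite. At the interior point $c$ it has a supergradient $2\lambda\ge0$. By (i), every $\lambda'$ with $\lambda'_s>\lambda_s$ satisfies $\Psi_{\lambda'}(\ell)\le\varphi(c)-2\lambda^\top c$. Letting $\lambda'\to\lambda$ proves (ii).

Finally, $\exp\Psi_\lambda(\ell)$ is an iterated $L^{1/(2\lambda_s)}$ quasi-norm of $e^\ell$. Thus (iii) follows from the quasi-triangle inequality and from dominated convergence, applied one block at a time.
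\end{IEEEproof}

For $E\ge0$ let $h(E,\lambda)=-\lambda\ln\det(I-E/\lambda)$ if $\lambda>\sigma_1(E)$, and $h(E,\lambda)=\infty$ otherwise. If $m=0$ and $e\sim\mathcal N(b,E)$ is an affine function of $w$, a Gaussian integral gives
\begin{equation}\label{gauss}
\Psi_\lambda(\|e\|^2)=h(E,\lambda)+\lambda\, b^\top(\lambda I-E)^{-1}b
\end{equation}
for $\lambda>\sigma_1(E)$, and $\Psi_\lambda(\|e\|^2)=\infty$ otherwise. We define
$$\Phi_c(E,\kappa)=\inf_{\lambda>\kappa}\{2c\lambda+h(E,\lambda)\}.$$
Since $h$ is nonnegative and nonincreasing in $\lambda$,
\begin{equation}\label{props}
2c\kappa\le\Phi_c(E,\kappa)\le\Phi_c(E,\alpha\kappa)\le\alpha\Phi_c(E,\kappa),\qquad\alpha\ge1.
\end{equation}

We first solve the problem of \cite[Remark 2]{YZ}. Let $S=K_{xy}K_y^{-1/2}$. For $\lambda>\sigma_1(P)$, let $Q_\lambda=S^\top(\lambda I-P)^{-1}S$, and let $\Pi_\lambda$ be the orthogonal projection onto $\min\{q,p\}$ leading eigenvectors of $Q_\lambda$. Put $g_\lambda(y)=S\Pi_\lambda K_y^{-1/2}y$.

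\begin{theorem}\label{linear}
Let $m=0$ and $\kappa=\max\{\sigma_1(P),\sigma_{q+1}(K_x)\}$. For every $\lambda>\kappa$, the nominal error covariance of $g_\lambda$ is smaller than $\lambda I$. If $\kappa>0$, the minimum of $R(g,c)$ over $g(y)=Gy+b$ with $\rank G\le q$ is
\begin{equation}\label{vlin}
\min_{\lambda>\kappa}\Big\{2c\lambda+h(P,\lambda)-\lambda\sum_{i>q}\ln(1-\sigma_i(Q_\lambda))\Big\}.
\end{equation}
Let $\lambda$ attain this minimum. Then $g_\lambda$ is minimax, and its unique least favorable density $\tilde f^0$ is proportional to $\exp(\|x-g_\lambda(y)\|^2/2\lambda)f$. The game has a saddle point if and only if $\sigma_q(S_1)\ge\sigma_1(S_2)$, where
$$S_1=S\Pi_\lambda S^\top,\qquad S_2=\lambda^2(\lambda I-P)^{-1}S\,\Pi'(I-\Pi'Q_\lambda)^{-1}S^\top(\lambda I-P)^{-1},\qquad \Pi'=I-\Pi_\lambda.$$
\end{theorem}
\begin{IEEEproof}
We may assume $q\le p$. Write $x=Su+\varepsilon$, where $u=K_y^{-1/2}y$ and $\varepsilon\sim\mathcal N(0,P)$ are independent. By (\ref{gauss}) we can take $b=0$. Let $g=Lu$ with $\rank L\le q$, and let $\Pi$ be the orthogonal projection onto a $(p-q)$-dimensional subspace of $\ker L$. The error covariance is at least $E=P+S\Pi S^\top$, with equality for $L=S(I-\Pi)$. We have $E<\lambda I$ if and only if $P<\lambda I$ and $\Pi Q_\lambda\Pi<I$, and then
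$$h(E,\lambda)=h(P,\lambda)-\lambda\ln\det(I-\Pi Q_\lambda\Pi).$$
By interlacing, $\sigma_j(\Pi Q_\lambda\Pi)\ge\sigma_{q+j}(Q_\lambda)$, with equality for $\Pi=I-\Pi_\lambda$. Moreover, $K_x-\lambda I=SS^\top-(\lambda I-P)$, so by congruence $\sigma_{q+1}(Q_\lambda)<1$ if and only if $\sigma_{q+1}(K_x)<\lambda$. This proves the first claim and, by Lemma \ref{dual}(ii), formula (\ref{vlin}). The minimum is attained because the objective diverges at both ends of $(\kappa,\infty)$.

Let $\lambda$ be optimal and let $E$ be the error covariance of $g_\lambda$. Then $\lambda$ also minimizes $\lambda'\mapsto2c\lambda'+h(E,\lambda')$. A direct computation gives $\partial_\lambda h(E,\lambda)=-2\Dc(\tilde f^0,f)$, so $\Dc(\tilde f^0,f)=c$. By (\ref{gibbs}), $\tilde f^0$ is the unique least favorable density for $g_\lambda$. Hence a saddle point exists if and only if $g_\lambda$ is a best estimator of rank at most $q$ under $\tilde f^0$.

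Under $\tilde f^0$ the vectors $\Pi_\lambda u$ and $\Pi'u$ are centered and independent, with covariances $\Pi_\lambda$ and $\Pi'(I-\Pi'Q_\lambda)^{-1}$, and
$$\tilde\Es[x|u]=S\Pi_\lambda u+\lambda(\lambda I-P)^{-1}S\Pi'u.$$
The two terms have covariances $S_1$ and $S_2$, whose images are orthogonal because $\Pi_\lambda Q_\lambda\Pi'=0$. The error of $g_\lambda$ exceeds the Bayes error by $\tr S_2$. By the Eckart-Young theorem, the least excess at rank $q$ is $\sum_{i>q}\sigma_i(S_1+S_2)$. These numbers agree exactly when $\sigma_q(S_1)\ge\sigma_1(S_2)$.
\end{IEEEproof}

We now allow nonlinear estimators. Let the data arrive in pieces, $y=(y_0,\ldots,y_{T-1})$, and consider
\begin{equation}\label{filter}
\xi_0=0,\qquad \xi_{t+1}=\phi_t(\xi_t,y_t)\in\Rs^q,\qquad \hat x_t=\psi_t(\xi_t).
\end{equation}
We call (\ref{filter}) a {\em regular filter of order $q$} if all its maps are regular, and a {\em network filter} if they are networks. Let $\mathcal G_q$ be the set of estimators $g(y)=\hat x_T$ produced by regular filters of order $q$. For $T=1$, these are the regular encoder-decoder pairs with a hidden layer of dimension $q$. We write $\|w\|_\lambda^2=\sum_s\lambda_s\|w_s\|^2$.

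\begin{lemma}\label{borsuk}
Let $g$ be regular and let $\mathcal U$ be a subspace of dimension $j+1$, $j\geq0$, on which $\|\Gamma_xw\|>\|w\|_\lambda$ for $w\ne0$. Assume that, on $\mathcal U$, $g(\Gamma_yw)$ is a function of $\phi(w)$ for some continuous $\phi:\mathcal U\to\Rs^j$. Then $\Psi_\lambda(\|x-g(y)\|^2)=\infty$.
\end{lemma}
\begin{IEEEproof}
There is $\beta>1$ with $\|\Gamma_xw\|\ge\beta\|w\|_\lambda$ on $\mathcal U$. The Borsuk-Ulam theorem states that a continuous map from a $j$-sphere to $\Rs^j$ takes equal values at two antipodal points. So, for every $\varrho>1$, there is $a\in\mathcal U$ with $\|a\|_\lambda=\varrho$ and $g(\Gamma_ya)=g(-\Gamma_ya)$. Put $e(w)=\Gamma_xw-g(\Gamma_yw)$. Since $e(a)-e(-a)=2\Gamma_xa$, we can choose the sign of $a$ so that $\|e(a)\|\ge\beta\varrho$.

Let $k$ be a regularity exponent of $e$, and take $\tilde f=\mathcal N(a,\varrho^{-2k}I)$. As $\varrho\to\infty$,
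$$\tilde\Es\|e(w)-e(a)\|^2=O(1),\qquad 2\sum_s\lambda_s\Dc_s(\tilde f)=\varrho^2+O(\ln\varrho).$$
By Lemma \ref{dual}(i), $\Psi_\lambda(\|e\|^2)\ge(\beta\varrho-O(1))^2-\varrho^2-O(\ln\varrho)$, which is unbounded.
\end{IEEEproof}

The next lemma shows that a bounded correction can be added to a linear filter without raising its order.

\begin{lemma}\label{label}
Let $T\le\infty$ and let each $y_t$ have a density. Consider the linear filter $\xi_{t+1}=F_t\xi_t+G_ty_t$ of order $q$, with $\xi_0=0$ and output $H_t\xi_t$, where $\|F_t\|\le1$ and $\|H_t\|\le1$. Let $b_t(y_0,\ldots,y_{t-1})\in\Rs^n$ be continuous, with $\|b_t\|\le k$. If $T=\infty$, assume also that $b_t$ is Lipschitz in each $y_s$ with a constant $L_s$ independent of $t$. Then, for every $\eta\in(0,1)$, there is a network filter of order $q$ with output $H_t\xi_t+\hat b_t$ such that $\|\hat b_t\|\le\sqrt n\,k+1$ for all data and
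$$\Pr\big(\|\hat b_t-b_t\|\le\eta\text{ for all }t\le T\big)\ge1-\eta.$$
\end{lemma}
\begin{IEEEproof}
We start with an extension fact. Let $\mathcal I_j$ be finitely many disjoint compact boxes, possibly degenerate, and let $a_j$ be affine functions with $|a_j|\le\delta$ on $\mathcal I_j$. The $\ell^1$ distance to a box is a network. For large $L$, the function $\max_j\{a_j-L\operatorname{dist}(\cdot,\mathcal I_j)\}$, clipped to $[-\delta,\delta]$, is therefore a network which equals $a_j$ on $\mathcal I_j$ and is bounded by $\delta$. For vector-valued maps we apply this to each component.

Fix $\eta_t>0$ with $\sqrt q\sum_t\eta_t\le\eta/2$. For each $t$ choose finitely many disjoint compact boxes whose union contains $y_t$ with probability at least $1-\eta2^{-t-1}$. Take them so small that $G_ty_t$ varies by at most $\eta_t/2$ on each box, and every $b_t$ varies by at most $\eta/2$ on each product of boxes. The latter is possible by uniform continuity on compact sets if $T<\infty$, and by the Lipschitz bounds if $T=\infty$.

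To every word $(j_0,\ldots,j_{t-1})$ of box indices we assign a point $z(j_0,\ldots,j_{t-1})\in\Rs^q$. The empty word gets $0$, and distinct words of equal length get distinct points. Since $q\ge1$, this can be done inductively in such a way that
$$\|z(j_0,\ldots,j_t)-F_tz(j_0,\ldots,j_{t-1})-G_ty\|\le\eta_t\qquad\text{for all $y$ in box $j_t$}.$$
The vector inside the norm defines a function of $(z,y)$ on finitely many disjoint boxes. Extend it to a network $\beta_t$ with $\|\beta_t\|\le\sqrt q\,\eta_t$, and set
$$\zeta_0=0,\qquad\zeta_{t+1}=F_t\zeta_t+G_ty_t+\beta_t(\zeta_t,y_t).$$
Then $\|\zeta_t-\xi_t\|\le\eta/2$ for all data. With probability at least $1-\eta$ every $y_t$ lies in one of its boxes, and then $\zeta_t=z(j_0,\ldots,j_{t-1})$ for all $t$. Let $\beta'_t$ be a network, bounded by $\sqrt n\,k$, whose value at each such point is the value of $b_t$ at the centers of the corresponding boxes. The output $H_t\zeta_t+\beta'_t(\zeta_t)$ has the required properties.
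\end{IEEEproof}

Let $\Psi^\star(\lambda)$ be the infimum of $\Psi_\lambda(\|x-g(y)\|^2)$ over all regular $g$. By Lemma \ref{dual}(ii), the minimax value without any restriction on the order is $\inf_\lambda\{2\lambda^\top c+\Psi^\star(\lambda)\}$. Let $K(\lambda)$ be the covariance that $x$ would have if the blocks $w_s$ were independent with covariances $\lambda_s^{-1}I$.

\begin{theorem}\label{sep}
We have
\begin{equation}\label{sepf}
\inf_{g\in\mathcal G_q}R(g,c)=\inf\big\{2\lambda^\top c+\Psi^\star(\lambda):\ \sigma_{q+1}(K(\lambda))\le1\big\}.
\end{equation}
The left hand side does not change if only network filters are allowed.
\end{theorem}
\begin{IEEEproof}
If $\sigma_{q+1}(K(\lambda))>1$, there is a subspace of dimension $q+1$ on which $\|\Gamma_xw\|>\|w\|_\lambda$ for $w\neq 0$. Lemma \ref{borsuk}, with $\phi=\xi_T$, gives $\Psi_\lambda(\|x-g(y)\|^2)=\infty$ for every $g\in\mathcal G_q$. Together with Lemma \ref{dual}(ii), this proves the inequality $\ge$.

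For the converse, fix $\lambda$ with $\sigma_{q+1}(K(\lambda))\le1$ and a regular $g^\star$ such that $\ell^\star=\|x-g^\star(y)\|^2$ has $\Psi_\lambda(\ell^\star)<\infty$. Lemma \ref{borsuk} with $j=0$ shows that $\|\Gamma_xw\|\le\|w\|_\lambda$ on $\ker\Gamma_y$. Equivalently, when the blocks have covariances $\lambda_s^{-1}I$, the posterior covariance of $x$ is at most $I$. Fix $1<\beta<\beta'<\alpha$. The first claim of Theorem \ref{linear}, applied to this rescaled model, provides $G$ with $\rank G\le q$ and
$$\ell^G:=\|x-Gy\|^2\le\beta\|w\|_\lambda^2\qquad\text{for all }w.$$
Write $G=H[\,G_0\,\cdots\,G_{T-1}\,]$, where $H$ has $q$ columns and $\|H\|\le1$. Then $Gy$ is the output at time $T$ of the linear filter $\xi_{t+1}=\xi_t+G_ty_t$.

For every constant $C\geq0$ we have $\Psi_{\alpha\lambda}(\beta'\|w\|_\lambda^2+C)<\infty$, because the integrals factor. Also $\Psi_{\alpha\lambda}(\ell^\star)\le\Psi_\lambda(\ell^\star)$. Let $b^{(k)}$ be the projection of $g^\star(y)-Gy$ onto the ball of radius $k$. The vector $Gy+b^{(k)}$ is a convex combination of $Gy$ and $g^\star(y)$, so its loss $\ell^{(k)}$ is at most $\max\{\ell^G,\ell^\star\}$. By Lemma \ref{dual}(iii), $\Psi_{\alpha\lambda}(\ell^{(k)})\to\Psi_{\alpha\lambda}(\ell^\star)$.

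Now fix $k$ and apply Lemma \ref{label} with $b_T=b^{(k)}$ and $\eta=2^{-j}$. By the Borel-Cantelli lemma, the losses of the resulting network filters converge almost everywhere to $\ell^{(k)}$ as $j\to\infty$. They are all bounded by $\beta'\|w\|_\lambda^2+C$ for some $C$. Hence, by Lemma \ref{dual}(ii) and (iii), the infimum of the risk over network filters is at most $2\alpha\lambda^\top c+\Psi_{\alpha\lambda}(\ell^{(k)})$. Let $k\to\infty$ and then $\alpha\downarrow1$. The bound becomes $2\lambda^\top c+\Psi_\lambda(\ell^\star)$, which proves the claim.
\end{IEEEproof}

For $m=0$ everything is explicit. Let $V(c)=\Phi_c(P,0)$ and $\kappa=\sigma_{q+1}(K_x)$. Define $c_q=\infty$ if $\kappa\le\sigma_1(P)$, and otherwise
$$c_q=\tfrac12\big\{\ln\det(I-P/\kappa)+\tr[(I-P/\kappa)^{-1}-I]\big\}.$$

\begin{corollary}\label{explicit}
For $m=0$,
$$\inf_{g\in\mathcal G_q}R(g,c)=\Phi_c(P,\kappa)=\begin{cases}V(c),&c\le c_q,\\ 2c\kappa+h(P,\kappa)>V(c),&c>c_q.\end{cases}$$
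\end{corollary}
\begin{IEEEproof}
Let $\delta(y)=\Es[x|y]-g(y)$. Conditioning on $y$ and using (\ref{gauss}), we obtain
\begin{equation}\label{cond}
\Psi_\lambda(\|x-g(y)\|^2)=h(P,\lambda)+2\lambda\ln\Es\exp\big(\tfrac12\delta^\top(\lambda I-P)^{-1}\delta\big)
\end{equation}
for $\lambda>\sigma_1(P)$, and $\infty$ otherwise. Hence $\Psi^\star(\lambda)=h(P,\lambda)$, and the constraint in (\ref{sepf}) reads $\lambda\ge\kappa$. The two cases follow because $2c\lambda+h(P,\lambda)$ is convex in $\lambda$ and, if $\kappa>\sigma_1(P)$, its derivative at $\kappa$ is $2(c-c_q)$.
\end{IEEEproof}

\begin{remark}
Let $m=0$. Under each fixed $\tilde f\in\mathcal B$, the estimator $K_{xy}K_y^{-1}y$ is a mean square limit of elements of $\mathcal G_q$: truncate it and use Lemma \ref{label} with $H_t=0$. Since this estimator is part of a saddle point of the unrestricted game \cite{LN04,YZ}, the maximin value over $\mathcal G_q$ is $V(c)$. Thus the minimax equality holds exactly for $c\le c_q$. Note also that some regularity is necessary: a measurable map can encode $y$ in one real number without loss.
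\end{remark}

\section{Robust filter of order $q$ as a static game}\label{s3}
Consider the nominal model
\begin{equation}\label{model}
x_{t+1}=A_tx_t+B_tv_t,\qquad y_t=C_tx_t+D_tv_t,\qquad x_0=P_0^{1/2}w_0,
\end{equation}
where $x_t\in\Rs^n$, the vectors $w_0,v_0,v_1,\ldots$ are independent and standard Gaussian, and $D_tD_t^\top>0$. No rank condition is imposed on $P_0$ or $B_t$, so the transition densities may be degenerate. Let $K_t$ be the covariance of $x_t$, and let $P_t$ be the error covariance of the Kalman predictor. We have $P_{t+1}=r_t(P_t)$, where
$$r_t(E)=\min_G\ \{(A_t-GC_t)E(A_t-GC_t)^\top+(B_t-GD_t)(B_t-GD_t)^\top\}$$
and the minimum is in the semidefinite order. This expression shows that $r_t$ is monotone and that $r_t(\alpha E)\le\alpha r_t(E)$ for $\alpha\ge1$.

Put $w_{t+1}=v_t$. The numbers $\Dc_s(\tilde f)$ are then the increments in the chain rule for the divergence between the actual and the nominal model, see \cite[Section III]{YZ}. In \cite{LN13,YZ} each increment is constrained conditionally on the past data and nature acts myopically. Here we constrain the averaged increments, and nature chooses the whole model at once, with arbitrary dependence on the past.

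\begin{theorem}\label{fixedtime}
Fix $T\ge1$ and positive tolerances $c_0,\ldots,c_T$. The minimax value of $\tilde\Es\|x_T-\hat x_T\|^2$, over the regular filters of order $q$ and the models with $\Dc_s(\tilde f)\le c_s$, is
$$\inf\{2\lambda^\top c+\Psi^\star(\lambda):\ \sigma_{q+1}(K_T(\lambda))\le1\}.$$
Here $\Psi^\star$ is the dual function of the game without restriction on the order, and
$$K_0(\lambda)=\lambda_0^{-1}P_0,\qquad K_{t+1}(\lambda)=A_tK_t(\lambda)A_t^\top+\lambda_{t+1}^{-1}B_tB_t^\top.$$
Under the single constraint $\Dc(\tilde f,f)\le c$, the value is $\Phi_c(P_T,\sigma_{q+1}(K_T))$. Both values are approached by network filters.
\end{theorem}
\begin{IEEEproof}
Take $x=x_T$ and $y=(y_0,\ldots,y_{T-1})$. Since $D_tD_t^\top>0$, the block triangular matrix $\Gamma_y$ has full row rank. Apply Theorem \ref{sep} with $m=T$, and Corollary \ref{explicit}.
\end{IEEEproof}

\section{One filter for all times}\label{s4}
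The filters of Theorem \ref{fixedtime} depend on $T$ and on the tolerances. We now remove this dependence for a single KL constraint. From here on we assume $B_tD_t^\top=0$. A measurement update with $D_tD_t^\top>0$ preserves the image of a covariance matrix, so by induction $\im P_t=\im K_t=:\mathcal S_t$.

Fix a horizon $T\le\infty$ and weights $W_t\ge0$ with $\im W_t=\mathcal S_t$. The risk of a filter at time $t\geq1$ is
$$R_t(c)=\sup\{\tilde\Es\|x_t-\hat x_t\|_{W_t^+}^2:\ \Dc(\tilde f,f)\le c\},$$
where $\tilde f$ is the density of $(w_0,v_0,\ldots,v_{t-1})$. The choice $W_t=P_t$ gives the normalized estimation error, which does not depend on the coordinates. Define
$$\bar P_t=(W_t^+)^{1/2}P_t(W_t^+)^{1/2},\qquad\kappa_t=\max\{\sigma_1(W_t^+P_t),\sigma_{q+1}(W_t^+K_t)\}.$$

\begin{theorem}\label{alltime}
(a) Every regular filter of order $q$ satisfies $R_t(c)\ge\Phi_c(\bar P_t,\kappa_t)$ for all $t\geq1$ and $c>0$.

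(b) Let $\bar\kappa_t\ge\kappa_t$ be positive numbers such that
\begin{equation}\label{compat}
r_t(\bar\kappa_tW_t)\le\bar\kappa_{t+1}W_{t+1},\qquad 0\le t<T.
\end{equation}
Then, for every $\epsilon>0$, there is one network filter of order $q$ such that
$$R_t(c)\le(1+\epsilon)\Phi_c(\bar P_t,\bar\kappa_t)+\epsilon\bar\kappa_t\qquad\text{for all $1\le t\le T$ and all $c>0$}.$$
There is also a linear filter of order $q$ with $R_t(c)\le\bar\kappa_t(\sqrt n+\sqrt{2c})^2$.
\end{theorem}

Part (a) is Corollary \ref{explicit} applied to $(W_t^+)^{1/2}x_t$. To prove (b), we choose coordinates on $\mathcal S_t$ in which $\bar\kappa_tW_t=I$. The loss becomes $\bar\kappa_t$ times the Euclidean one, and
\begin{equation}\label{normal}
0<P_t\le I,\qquad K_t>0,\qquad r_t(I)\le I,\qquad\sigma_{q+1}(K_t)\le1.
\end{equation}
We first need a linear filter which controls the large errors. It rests on the following lemma, whose parametrization is essentially that of the minimal upper bounds of two symmetric matrices in \cite{St}.

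\begin{lemma}\label{interp}
Let $Z=Z_+^\top Z_+-Z_-^\top Z_-$, where the rows of $Z_+$ and $Z_-$ together are linearly independent. For $\|\Theta\|<1$ put $N(\Theta)=(I-\Theta\Theta^\top)^{-1/2}(Z_+-\Theta Z_-)$. Then $N(\Theta)$ has full row rank and $N(\Theta)^\top N(\Theta)\ge Z$. If $U\ge0$ and $U\ge Z$, the set
$$\mathcal T(U)=\{\Theta:\ \|\Theta\|<1,\ N(\Theta)^\top N(\Theta)\le U\}$$
is nonempty, convex and compact.
\end{lemma}
\begin{IEEEproof}
The rank claim is clear. We have $Z_+=(I-\Theta\Theta^\top)^{1/2}N(\Theta)+\Theta Z_-$, and $[\,(I-\Theta\Theta^\top)^{1/2}\ \ \Theta\,]$ is a contraction. This gives $N(\Theta)^\top N(\Theta)\ge Z$. Consider the inequality
\begin{equation}\label{lmi}
\begin{bmatrix}U&(Z_+-\Theta Z_-)^\top\\Z_+-\Theta Z_-&I-\Theta\Theta^\top\end{bmatrix}\ge0.
\end{equation}
It forces $I-\Theta\Theta^\top>0$, because $Z_+-\Theta Z_-$ has full row rank. Hence it describes $\mathcal T(U)$. Its left hand side is continuous and concave in $\Theta$, so $\mathcal T(U)$ is compact and convex. Finally, $Z_+^\top Z_+\le U+Z_-^\top Z_-$ implies $Z_+=\Theta_1U^{1/2}+\Theta Z_-$ for some contraction $[\,\Theta_1\ \Theta\,]$. This $\Theta$ satisfies (\ref{lmi}), since $I-\Theta\Theta^\top\ge\Theta_1\Theta_1^\top$.
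\end{IEEEproof}

\begin{proposition}\label{core}
Under (\ref{normal}) there is a linear filter of order $q$ with $\|F_t\|\le1$ and $\|H_t\|\le1$, whose nominal error covariance is at most $I$ at every time.
\end{proposition}
\begin{IEEEproof}
Put $J_t=K_t^{-1}$, $x'=A_tx+B_tv$ and $y=C_tx+D_tv$. We use two standard least squares facts. First, since $K_{t+1}=A_tK_tA_t^\top+B_tB_t^\top$,
\begin{equation}\label{omega}
\omega_t(x,v):=\|x\|_{J_t}^2+\|v\|^2-\|x'\|_{J_{t+1}}^2\ge0.
\end{equation}
Second, for $M>0$,
\begin{equation}\label{lsq}
z^\top r_t(M^{-1})^{-1}z=\min\{\|x\|_M^2+\|v\|^2:\ x'=z,\ y=0\}.
\end{equation}

{\em Step 1.} We construct matrices $N_t$ with $q$ rows such that $M_t=J_t+N_t^\top N_t$ satisfies
\begin{equation}\label{Mt}
M_0\le P_0^{-1},\qquad M_t\ge I,\qquad M_{t+1}\le r_t(M_t^{-1})^{-1}.
\end{equation}
Take $N_0=0$. Given $N_t$, let $U=r_t(M_t^{-1})^{-1}-J_{t+1}$ and $Z=I-J_{t+1}$. We have $U\ge0$ by (\ref{omega}), (\ref{lsq}) and $M_t\ge J_t$. We have $U\ge Z$ because $r_t(M_t^{-1})\le r_t(I)\le I$. By (\ref{normal}), $Z$ has at most $q$ positive eigenvalues. Lemma \ref{interp} gives $N_{t+1}$, padded with zero rows if necessary.

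{\em Step 2.} On the space of triples $(x,\xi,v)$ consider the nonnegative quadratic form
$$\Omega=\omega_t(x,v)+\|N_tx-\xi\|^2.$$
On the subspace where $\xi=0$ and $y=0$, (\ref{lsq}) and (\ref{Mt}) give $\|N_{t+1}x'\|^2\le\Omega$. A contraction defined on a subspace of a Euclidean space extends to the whole space by orthogonal projection. Applying this modulo the kernel of $\Omega$, we find a linear map $\Lambda(x,\xi,v)$ which equals $N_{t+1}x'$ on that subspace and satisfies $\|\Lambda\|^2\le\Omega$ everywhere. The difference $N_{t+1}x'-\Lambda$ vanishes when $(\xi,y)=0$, so it has the form $F_t\xi+G_ty$. Thus
\begin{equation}\label{diss}
\|N_{t+1}x'-F_t\xi-G_ty\|^2\le\omega_t(x,v)+\|N_tx-\xi\|^2.
\end{equation}
Taking $x=0$ and $v=0$ shows that $\|F_t\|\le1$.

Let $\mathcal V_t(x,\xi)=\|x\|_{J_t}^2+\|N_tx-\xi\|^2$. Along the filter, (\ref{diss}) reads $\mathcal V_{t+1}\le\mathcal V_t+\|v_t\|^2$, and $\mathcal V_0\le\|w_0\|^2$. With $H_t=M_t^{-1}N_t^\top$ we have
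$$\mathcal V_t(x,\xi)=\|x-H_t\xi\|_{M_t}^2+\xi^\top(I-N_tM_t^{-1}N_t^\top)\xi\ge\|x-H_t\xi\|^2,$$
because $N_t^\top N_t\le M_t$ and $M_t\ge I$. For $x=0$ this gives $\|H_t\|\le1$. It also shows that the map from $(w_0,v_0,\ldots,v_{t-1})$ to $x_t-H_t\xi_t$ is a contraction, which is the covariance bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{alltime}(b)]
We work under (\ref{normal}) with the Euclidean loss. By Lemma \ref{dual}(ii) and (\ref{gauss}), the filter of Proposition \ref{core} has risk at most
$$\inf_{\lambda>1}\Big\{2c\lambda+\frac{n\lambda}{\lambda-1}\Big\}=(\sqrt n+\sqrt{2c})^2.$$
Let $\Delta_t$ be the Kalman prediction minus $H_t\xi_t$. It is a linear function of the past data, and by orthogonality $\operatorname{Cov}\Delta_t\le I-P_t$. Put $\alpha=1+\epsilon$, $\Sigma_t=\alpha I-P_t$ and $a_t=\Sigma_t^{-1/2}\Delta_t$. Then
$$\epsilon I\le\Sigma_t\le\alpha I,\qquad\operatorname{Cov}a_t\le\alpha^{-1}I.$$
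Let $\pi_k$ be the projection onto the ball of radius $k$, and let $b_t=\Sigma_t^{1/2}\pi_k(a_t)$. These functions are uniformly bounded. The noise $D_sv_s$ enters only $y_s$ and is independent of all the other noises. Hence the coefficient $X$ of $y_s$ in $\Delta_t$ satisfies $XD_sD_s^\top X^\top\le\operatorname{Cov}\Delta_t\le I$. It follows that $b_t$ is Lipschitz in $y_s$ uniformly in $t$, so Lemma \ref{label} applies.

Let $\delta_t=\Delta_t-\hat b_t$ and $U_t=\exp(\frac12\|\Sigma_t^{-1/2}\delta_t\|^2)$. On the event $\|\hat b_t-b_t\|\le\eta$,
$$U_t\le\exp\Big(\tfrac12\big(\max\{\|a_t\|-k,0\}+\eta/\sqrt\epsilon\big)^2\Big).$$
On the complement, which has probability at most $\eta$, we have $U_t\le\exp(\frac12(\|a_t\|+C)^2)$ with $C$ independent of $t$ and $\eta$. The variable $\alpha\|a_t\|^2$ is stochastically dominated by a chi-square variable with $n$ degrees of freedom. Therefore the second bound has a moment of some order greater than one, bounded uniformly in $t$. By the same domination, the mean of the first bound tends to one uniformly in $t$ as $k\to\infty$ and $\eta\to0$. Choosing first $k$ large and then $\eta$ small, and using H\"older's inequality on the complement, we obtain $2\alpha\ln\Es U_t\le\epsilon$ for all $t$.

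For $\lambda\ge\alpha$ we have $(\lambda I-P_t)^{-1}\le(\alpha/\lambda)\Sigma_t^{-1}$. By (\ref{cond}) and Jensen's inequality,
$$\Psi_\lambda(\|x_t-\hat x_t\|^2)\le h(P_t,\lambda)+2\lambda\ln\Es U_t^{\alpha/\lambda}\le h(P_t,\lambda)+\epsilon.$$
Lemma \ref{dual}(ii) and (\ref{props}) bound the risk by $\Phi_c(P_t,\alpha)+\epsilon\le\alpha\Phi_c(P_t,1)+\epsilon$ for every $c$. Multiplying by $\bar\kappa_t$ gives the claim.
\end{IEEEproof}

Let $\rho_{i,t}$ be the $i$-th largest canonical correlation between $x_t$ and $(y_0,\ldots,y_{t-1})$. For $W_t=P_t\ne0$ we have $\kappa_t=(1-\rho_{q+1,t}^2)^{-1}$.

\begin{corollary}\label{nees}
Let $W_t=P_t$, and assume $\rank P_t=l\ge1$ for $1\le t\le T$. Put $\kappa=\sup_{1\le t\le T}(1-\rho_{q+1,t}^2)^{-1}$. Then the infimum of $\sup_{1\le t\le T}R_t(c)$ over the regular filters of order $q$ is
$$\inf_{\lambda>\kappa}\{2c\lambda-l\lambda\ln(1-1/\lambda)\},$$
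which is infinite if $\kappa=\infty$.
\end{corollary}
\begin{IEEEproof}
The lower bound follows from Theorem \ref{alltime}(a) and (\ref{props}). If $\kappa<\infty$, then $\bar\kappa_t=\kappa\geq1$ satisfies (\ref{compat}), because $r_t(\kappa P_t)\le\kappa P_{t+1}$.
\end{IEEEproof}

\begin{remark}
Condition (\ref{compat}) cannot be dropped. Let $n=2$, $q=1$, $P_0=I$, $B_t=0$ and $W_t=I$. Take $y_0=x_0+\delta v_0$, $y_1=v_1$, $x_1=\diag(1,\delta)x_0$ and $x_2=\diag(\delta,1)x_0$. The lower bounds in (a) at $t=1,2$ are $O(\delta^2)$. However, on the plane where $v_0=v_1=0$ the pair $(\hat x_1,\hat x_2)$ is a function of $\xi_1$, and $\|x_1\|^2+\|x_2\|^2>\|w_0\|^2$ for $w_0\ne0$. Lemmas \ref{dual} and \ref{borsuk}, applied to $(x_1,x_2)$, give $R_1(c)+R_2(c)\ge2c$ for every regular filter.
\end{remark}

\section{Constant parameters}\label{s5}
Let (\ref{model}) have constant parameters, with $BD^\top=0$, $(A,B)$ stabilizable and $(A,C)$ detectable. The equation $P=r(P)$ then has a unique positive semidefinite solution. It is stabilizing, and its image is the reachable subspace \cite{LR}. We assume $P_0=P\ne0$, so that the Kalman predictor is in steady state. Since $K_1\ge r(P)=K_0$, the sequence $K_t$ is nondecreasing. Fix $W\ge0$ with $\im W=\im P$, and let
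$$\bar P=(W^+)^{1/2}P(W^+)^{1/2},\qquad\kappa=\max\Big\{\sigma_1(W^+P),\lim_{t\to\infty}\sigma_{q+1}(W^+K_t)\Big\}.$$
Let $n_u$ be the number of eigenvalues of $A$ with modulus at least one, counted with algebraic multiplicity.

\begin{theorem}\label{lti}
(a) If $q<n_u$, then $R_t(c)\to\infty$ for every regular filter of order $q$ and every $c>0$. If $q\ge n_u$, then $\kappa<\infty$.

(b) Let $q\ge n_u$ and $r(\kappa W)\le\kappa W$, which always holds for $W=P$. Then the infimum of $\sup_{t\geq1}R_t(c)$ over the regular filters of order $q$ is $\Phi_c(\bar P,\kappa)$. It is approached, for every $c>0$, by one sequence of time-invariant Lipschitz filters. Moreover, one stable linear time-invariant filter of order $q$ is within the factor $(1+\sqrt{n/2c})^2$ of this value for every $c>0$.
\end{theorem}
\begin{IEEEproof}
By restricting the state to $\im P$, we may assume that $(A,B)$ is reachable.

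(a) The form $z^\top K_tz$ is bounded in $t$ on the stable invariant subspace of $A^\top$, which has codimension $n_u$. Hence $\sigma_{n_u+1}(K_t)$ is bounded. For $z\ne0$ in the complementary spectral subspace,
$$z^\top K_tz\ge\sum_{s<t}\|B^\top(A^\top)^sz\|^2\to\infty,$$
since otherwise reachability would give $(A^\top)^sz\to0$. By monotonicity and compactness the divergence is uniform on the unit sphere of that subspace. So $\sigma_{q+1}(W^{-1}K_t)\to\infty$ if $q<n_u$, and we conclude by Theorem \ref{alltime}(a) and (\ref{props}).

(b) The lower bound follows in the same way. For the upper bounds, choose coordinates in which $\kappa W=I$, so that (\ref{normal}) holds.

{\em Step 1: a linear time-invariant filter.} Let $J=\lim K_t^{-1}$ and $Z=I-J$. Passing to the limit, (\ref{omega}) holds with $J_t=J$, and $Z$ has at most $q$ positive eigenvalues. By Lemma \ref{interp}, $\mathcal T_0=\mathcal T(P^{-1}-J)$ is nonempty, convex and compact. For $\Theta\in\mathcal T_0$ put
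$$M=J+N(\Theta)^\top N(\Theta),\qquad U(\Theta)=r(M^{-1})^{-1}-J.$$
We have $I\le M\le P^{-1}$. As in Proposition \ref{core}, $U(\Theta)\ge0$ and $U(\Theta)\ge Z$. Also $U(\Theta)\le P^{-1}-J$, since $r(M^{-1})\ge r(P)=P$. Thus $\Theta\mapsto\mathcal T(U(\Theta))$ maps $\mathcal T_0$ to nonempty convex subsets of $\mathcal T_0$, and it has a closed graph. By Kakutani's theorem it has a fixed point. The corresponding constant $M$ satisfies (\ref{Mt}). Step 2 of Proposition \ref{core}, with $N=N(\Theta)$, gives constant matrices $F,G,H$ and an error covariance at most $I$. The risk of this filter is at most $\kappa(\sqrt n+\sqrt{2c})^2$, whereas $\Phi_c(\bar P,\kappa)\ge2c\kappa$.

We show that $F$ is stable. We know that $\|F\|\le1$. Suppose $z^*F=\theta z^*$ with $|\theta|=1$ and $\|z\|=1$, and let $L(x,v)=Nx'-FNx-Gy$. Inequality (\ref{diss}) extends to complex vectors. Choosing $Nx-\xi=\zeta z$ gives
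$$|\theta\zeta+z^*L(x,v)|^2\le|\zeta|^2+\omega(x,v)\qquad\text{for all }\zeta\in\mathbb C.$$
Hence $z^*L=0$, that is, $z^*NB=z^*GD$ and $z^*NA=\theta z^*N+z^*GC$. Multiplying the first equation by $D^\top$ gives $z^*G=0$. Then $z^*N\ne0$ is a left eigenvector of $A$ which annihilates $B$, contrary to reachability. Finally, we pad the state with zeros up to dimension $q$.

{\em Step 2: a time-invariant substitute for Lemma \ref{label}.} In the proof of Theorem \ref{alltime}(b) we now have $b_t=b(\Delta_t)$, with $b$ a fixed bounded Lipschitz map. That proof uses only two properties of $\hat b_t$: it is bounded independently of $t$ and $\eta$, and $\Pr(\|\hat b_t-b_t\|>\eta)\le\eta$ for each $t$. We obtain both with a time-invariant filter.

Let $\bar G$ be the Kalman gain and $\bar A=A-\bar GC$, which is stable. Then $\Delta_0=0$ and
$$\Delta_{t+1}=\bar A\Delta_t+u_t,\qquad u_t=u(\xi_t,y_t):=(\bar AH-HF)\xi_t+(\bar G-HG)y_t.$$
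The vectors $\Delta_t$, and hence $u_t$, are centered Gaussian with covariances bounded in $t$. Put $u_t=0$ for $t<0$. We can choose an integer $\nu$ and $\delta>0$ such that, for each $t$, with probability at least $1-\eta/2$,
\begin{equation}\label{window}
\Big\|b\Big(\sum_{i=1}^\nu\bar A^{i-1}\hat u_{t-i}\Big)-b(\Delta_t)\Big\|\le\frac\eta2\qquad\text{whenever all }\|\hat u_{t-i}-u_{t-i}\|_\infty\le\delta.
\end{equation}
Consider the closed cubes of side $\delta-2\varrho$ centered on the lattice of mesh $\delta$. By unimodality, a centered Gaussian variable of any variance lies within $2\varrho$ of $\delta(\mathbb Z+\frac12)$ with probability $O(\varrho/\delta)$. We can therefore fix $\varrho>0$ and finitely many of these cubes, $\mathcal I_0,\ldots,\mathcal I_{d-1}$, with $\mathcal I_0$ centered at the origin, so that the following holds. For each $t$, with probability at least $1-\eta/(4\nu)$, the $\varrho$-neighborhood of $u_t$ lies in one cube, say $\mathcal I_{j_t}$.

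Let $\iota$ be a Lipschitz function with values in $[0,d-1]$ which equals $j$ on $\mathcal I_j$. Let $\tau(a)=2\operatorname{dist}(a,\mathbb Z)$. Let $\chi$ be a Lipschitz staircase, with $|\chi(a)-a|\le1$, which rounds $a$ to the nearest integer unless $a$ is within $\delta'<1/2$ of $\mathbb Z+\frac12$. For $\mu>0$, define the filter state by $\zeta_0=0$ and the following rule. Put $s_t=\tau(\zeta_{t,1}/\mu)$ and $\zeta'=F\zeta_t+Gy_t$. Obtain $\zeta_{t+1}$ from $\zeta'$ by replacing its first entry with
$$\mu\,\chi(\zeta'_1/\mu)+\mu\,\frac{2\iota(u(\zeta_t,y_t))+s_t}{4d}.$$
This changes $\zeta'$ by at most $2\mu$. Since $F$ is stable, we can fix $\mu$ so that $\|\zeta_t-\xi_t\|\le\eta/2$ and $\|u(\zeta_t,y_t)-u_t\|<\varrho$ for all data and all $t$.

If $G\ne0$, an orthogonal change of the filter coordinates makes the first row of $G$ nonzero; we perform it before defining the rule. Given $(x_t,\zeta_t)$, the variable $\zeta'_1/\mu$ is then Gaussian with a fixed positive variance. For small $\delta'$, $\chi(\zeta'_1/\mu)$ is thus an integer with probability at least $1-\eta/(4\nu)$. If $G=0$, then $\xi_t=0$ and we may take $F=0$, so $\chi(\zeta_1'/\mu)=0$.

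Consequently, with probability at least $1-\eta/2$, each of the last $\nu$ steps has the form $s_{i+1}=(2j_i+s_i)/(2d)$. For $i<0$ we set $j_i=s_i=0$, which is consistent with $s_0=0$. It follows that
$$s_t\in\sum_{i=1}^\nu\frac{2j_{t-i}}{(2d)^i}+\big[0,(2d)^{-\nu}\big].$$
Distinct words give disjoint intervals. On each interval let $\beta$ take the value $b(\sum_i\bar A^{i-1}\hat u_{t-i})$, where $\hat u_{t-i}$ is the center of $\mathcal I_{j_{t-i}}$. Extend $\beta$ linearly between the intervals and as a constant beyond them. By (\ref{window}), the output $H\zeta_t+\beta(s_t)$ has both required properties.
\end{IEEEproof}

The threshold $q=n_u$ is familiar for linear filters \cite{BeHa}. Under incremental tolerances it holds for all regular filters.

\begin{corollary}
Under the model assumptions of this section, let $\Dc_s(\tilde f)\le c$ for all $s$, with $c>0$. There is a regular filter of order $q$ whose worst case Euclidean mean square error is bounded in time if and only if $q\ge n_u$.
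\end{corollary}
\begin{IEEEproof}
This ambiguity set contains the KL ball of radius $c$, so necessity follows from Theorem \ref{lti}(a). For sufficiency, take the linear filter of Theorem \ref{lti}(b) with $W=P$. Its nominal error covariance is bounded. Hence the coefficient of $w_0$ in the error is bounded, and the impulse response from $v$ to the error is square summable. Being generated by a finite-dimensional system, this response decays exponentially. By convexity, the marginal density of each $w_s$ is within divergence $c$ of the nominal one, so $\tilde\Es\|w_s\|^2$ is uniformly bounded. Minkowski's inequality concludes the proof.
\end{IEEEproof}

\section{An example}\label{s6}
Let $C=DD^\top=I_3$, $BD^\top=0$ and
$$A=\diag\big(\sqrt{3/2},\sqrt{6/7},\sqrt{2/3}\big),\qquad BB^\top=\diag(1/4,\,4/7,\,2/3).$$
Then $P=I$, so the normalized error is the Euclidean one. Starting from $P_0=P$, the eigenvalues of $K_t$ tend to $\infty$, $4$ and $2$. Without restriction on the order, the minimax value is $V(c)=3\rho$, where $\rho>1$ solves $\rho-1-\ln\rho=2c/3$.

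By Theorem \ref{lti}, filters with one state approach $V(c)$ up to $c_1=\frac32(\frac13-\ln\frac43)\approx0.068$, and for larger $c$ the value is $8c+12\ln\frac43$. With two states the critical tolerance is $c_2=\frac32(1-\ln2)\approx0.460$, and beyond it the value is $4c+6\ln2$. At $c=c_1$ the value for one state is $4$. In comparison, the Eckart-Young theorem shows that a linear filter with one state has an asymptotic error of at least $7$, even under the nominal model.

\section{Conclusions}\label{s7}
We have determined the cost of a low-dimensional state in robust estimation under KL ambiguity, over all regular nonlinear filters. At a prescribed time, the order only restricts the Lagrange multipliers, through the $(q+1)$-th eigenvalue of a prior covariance. For a single constraint, uncorrelated noises and weights compatible with the Riccati map, we have constructed one filter for all times and all tolerances. It approaches the exact value for the normalized error when the Kalman covariance has constant rank, and it can be taken time-invariant for the steady state models of Section \ref{s5}. The value uniformly in time remains open for general weights and for incremental tolerances, as does the value under a prescribed bound on the Lipschitz constants.

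\begin{thebibliography}{99}
\bibitem{LN04} B. C. Levy and R. Nikoukhah, ``Robust least-squares estimation with a relative entropy constraint,'' {\em IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{HS} L. P. Hansen and T. J. Sargent, {\em Robustness}. Princeton University Press, 2008.
\bibitem{LN13} B. C. Levy and R. Nikoukhah, ``Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance,'' {\em IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{FDP} M. Fau{\ss}, A. Dytso, and H. V. Poor, ``MMSE bounds under Kullback-Leibler divergence constraints on the joint input-output distribution,'' arXiv:2006.03722, 2020.
\bibitem{YZ} S. Yi and M. Zorzi, ``Robust Kalman filtering under model uncertainty: the case of degenerate densities,'' arXiv:2108.11266, 2021.
\bibitem{BH} P. Baldi and K. Hornik, ``Neural networks and principal component analysis: learning from examples without local minima,'' {\em Neural Networks}, vol. 2, 1989.
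\bibitem{BeHy} D. S. Bernstein and D. C. Hyland, ``The optimal projection equations for reduced-order state estimation,'' {\em IEEE Trans. Autom. Control}, vol. 30, 1985.
\bibitem{GW} K. M. Grigoriadis and J. T. Watson, ``Reduced-order $H_\infty$ and $L_2$-$L_\infty$ filtering via linear matrix inequalities,'' {\em IEEE Trans. Aerosp. Electron. Syst.}, vol. 33, 1997.
\bibitem{SHNT} J. Schmidt, P. Hennig, J. Nick, and F. Tronarp, ``The rank-reduced Kalman filter: approximate dynamical-low-rank filtering in high dimensions,'' arXiv:2306.07774, 2023.
\bibitem{NT} F. Nobile and T. Trigo Trindade, ``Dynamical low-rank approximations for Kalman filtering,'' arXiv:2509.11210, 2025.
\bibitem{Sh} C. E. Shannon, ``Communication in the presence of noise,'' {\em Proc. IRE}, vol. 37, 1949.
\bibitem{KS} M. D. Kvalheim and E. D. Sontag, ``Why should autoencoders work?'' {\em Trans. Mach. Learn. Res.}, 2024.
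\bibitem{DHM} R. A. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' {\em Manuscripta Math.}, vol. 63, 1989.
\bibitem{AAK} V. M. Adamjan, D. Z. Arov, and M. G. Krein, ``Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur-Takagi problem,'' {\em Math. USSR Sbornik}, vol. 15, 1971.
\bibitem{DV} P. Dewilde and A.-J. van der Veen, {\em Time-Varying Systems and Computations}. Kluwer, 1998.
\bibitem{SS} H. T. Siegelmann and E. D. Sontag, ``On the computational power of neural nets,'' {\em J. Comput. Syst. Sci.}, vol. 50, 1995.
\bibitem{St} N. Stott, ``Maximal lower bounds in the L\"owner order,'' arXiv:1612.05664, 2016.
\bibitem{LR} P. Lancaster and L. Rodman, {\em Algebraic Riccati Equations}. Oxford University Press, 1995.
\bibitem{BeHa} D. S. Bernstein and W. M. Haddad, ``Optimal reduced-order state estimation for unstable plants,'' {\em Int. J. Control}, vol. 50, 1989.
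\end{thebibliography}

\end{document}
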